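\documentclass[conference,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\He}{{\mathsf H}}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\Am}{\mathbf A}
\newcommand{\Bm}{\mathbf B}
\newcommand{\Cm}{\mathbf C}
\newcommand{\Em}{\mathbf E}
\newcommand{\Gm}{\mathbf G}
\newcommand{\Hm}{\mathbf H}
\newcommand{\Pm}{\mathbf P}
\newcommand{\zero}{\mathbf 0}
\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Psim}{\boldsymbol\Psi}
\newcommand{\Thm}{\boldsymbol\Theta}
\newcommand{\Gam}{\boldsymbol\Gamma}

\begin{document}

\title{The Exact Relevance-Complexity Region of the\\ Scalable Vector Gaussian Information Bottleneck}
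\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scalable information bottleneck, an observation is described in $T$ stages to decoders with increasingly good side information, and each decoder is scored by its mutual information with a hidden source sequence. Mahvari, Kobayashi and Zaidi stated a relevance-complexity region for vector Gaussian sources with one complexity constraint per stage. We show that it can contain unachievable points when the side information varies between stages, and we determine the exact region. It has one complexity constraint for every nonempty set of stages. The result holds for any number of stages, any dimensions and correlated noises, and it allows the hidden source to become richer from stage to stage. Gaussian test channels are optimal and no time sharing is needed. The converse rests on a new extremal inequality for two ordered families of Gaussian channels that need not be comparable with each other. We also obtain the single-letter region for discrete sources. Finally, an example shows that the classical successive-decoding scheme misses points of the region for every choice of auxiliary variables.
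\end{abstract}

\section{Introduction}
The Information Bottleneck (IB) method \cite{tishby} compresses an observation $Y$ so as to retain as much information as possible about a hidden source $X$. Operationally, it is remote source coding under logarithmic loss \cite{cw}. For vector Gaussian data and a single decoder, the tradeoff between relevance and complexity is known without side information \cite{chechik}, with side information \cite{tc09}, and with several encoders \cite{ugur}. Successive refinement without side information is treated in \cite{tc08,mkz20}.

We consider the \emph{scalable} IB of Mahvari, Kobayashi and Zaidi \cite{mkz}. The encoder produces $T$ messages, and decoder $t$ holds the first $t$ of them together with side information $Y_t$, whose quality increases with $t$. The main result of that paper, \cite[Theorem 1]{mkz}, is a region for vector Gaussian sources. It is obtained by evaluating the constraints $R_1+\dots+R_t\ge I(Y;U_1,\dots,U_t|Y_t)$. These constraints account for each decoder separately. They overlook that information which is new to an early decoder may already be known to a later one, and as a result the stated region is in general too large.

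In this paper we find the exact region of the problem defined in \cite{mkz}, for discrete sources (Theorem~\ref{thm:dm}) and for vector Gaussian sources (Theorem~\ref{thm:gauss}, our main result). The $T$ complexity constraints are replaced by $2^T-1$, and the resulting change in the minimum sum complexity can be arbitrarily large. We also enlarge the model: each stage may have its own hidden source, such as a coarse label followed by a finer one. In the optimal code, a decoder may profit from a description that it cannot decode.

The closest earlier results are as follows. Steinberg and Merhav \cite{sm} and Tian and Diggavi \cite{td} solved successive refinement with degraded side information for per-letter distortion measures. Xu, Guang, Lu and Chen \cite{xu} evaluated that region for vector Gaussian sources under covariance constraints, as a convex hull of Gaussian regions. The relevance in \cite{mkz} is a mutual information between whole sequences, so these theorems do not determine its region, and Section~\ref{sec:ex} shows that their coding scheme is not sufficient. The same multi-letter quantity governs testing against conditional independence. For that problem, Salehkalaibar, Wigger and Timo \cite[Theorem 3]{swt} solved the case of one message and two decoders, where the first decoder has no side information and the side information of the second is less noisy than the hidden source of the first. Our hypothesis is different: it makes no comparison between hidden sources and side information. The earlier techniques that we use are credited in the proofs.

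\section{Problem Formulation}
Logarithms are natural and $[T]=\{1,\dots,T\}$. The data are i.i.d.\ copies of $(Y,X_1,\dots,X_T,Y_1,\dots,Y_T)$. Here $Y$ is the observation, and $X_t$ and $Y_t$ are the hidden source and the side information of stage $t$. Put $V_t=(X_t,Y_t)$. We assume that, for every $t<T$,
\begin{equation}\label{eq:deg}
P_{Y_t|Y}\text{ is a degraded version of }P_{Y_{t+1}|Y},\qquad
P_{V_t|Y}\text{ is a degraded version of }P_{V_{t+1}|Y}.
\end{equation}
The model of \cite{mkz} has $X_t=X$ for all $t$ and the Markov chain $(X,Y)-Y_T-\dots-Y_1$, so it satisfies \eqref{eq:deg}.

\begin{definition}
A $T$-stage code of length $n$ consists of messages $M_t=\phi_t(Y^n)$, $t\in[T]$, with values in finite sets $\mathcal M_t$. We write $M^t=(M_1,\dots,M_t)$, and $M^0$ is a constant.
\end{definition}

\begin{definition}\label{def:ach}
A nonnegative tuple $(\Delta_1,\dots,\Delta_T,R_1,\dots,R_T)$ is achievable if some code satisfies
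\[
\Delta_t\le\frac1n I(X_t^n;M^t,Y_t^n),\qquad R_t\ge\frac1n\log|\mathcal M_t|,\qquad t\in[T].
\]
The relevance-complexity region is the closure of the set of achievable tuples.
\end{definition}

In \cite[Definition 2]{mkz}, relevance is the mutual information between $X^n$ and a decoder output, which is a distribution on source sequences. The posterior is a sufficient statistic, so that definition agrees with ours apart from the closure. We abbreviate
\[
\delta_t=\Delta_t-I(X_t;Y_t),\qquad \bar R_t=R_1+\dots+R_t .
\]

Call $(U_1,\dots,U_T)$ \emph{admissible} if each $U_{t-1}$ is a function of $U_t$, if $U_T$ is conditionally independent of the remaining data given $Y$, and if $I(Y;U_T)<\infty$. With $U_0$ constant, let
\begin{equation}\label{eq:ab}
a_{k,t}=I(Y;U_k|Y_t),\qquad b_t=I(Y;U_t|X_t,Y_t),\qquad t\in[T],\ 0\le k\le t .
\end{equation}
Thus $a_{0,t}=0$ and $a_{t,t}-b_t=I(X_t;U_t|Y_t)$.

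\begin{theorem}\label{thm:dm}
For finite alphabets satisfying \eqref{eq:deg}, the relevance-complexity region is the set of nonnegative tuples such that, for some admissible $(U_1,\dots,U_T)$,
\begin{subequations}\label{eq:region}
\begin{align}
\delta_t&\le a_{t,t}-b_t &&\text{for all }t\in[T],\label{eq:region-a}\\
\sum_{i=1}^q\big(\delta_{t_i}+b_{t_i}-a_{t_{i-1},t_i}\big)&\le\bar R_{t_q}&&\text{for all }q\ge1,\ 0=t_0<t_1<\dots<t_q\le T.\label{eq:region-b}
\end{align}
\end{subequations}
It suffices to take $|\mathcal U_t|\le(|\mathcal Y|+T(T+3)/2)^t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach} for achievability and Appendices~\ref{app:red} and~\ref{app:dm} for the converse.
\end{proof}

\section{Scalable Vector Gaussian IB}
\subsection{System Model and Main Result}
Let the data be jointly circularly symmetric complex Gaussian vectors of arbitrary dimensions, with $\cov(X_t,Y,Y_t)$ nonsingular for each $t$. The vector $Y_t$ may be empty. Define
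\[
\Am_0=\cov(Y)^{-1},\qquad \Am_t=\cov(Y|Y_t)^{-1},\qquad \Bm_t=\cov(Y|X_t,Y_t)^{-1}.
\]
Then $\Am_0\preceq\Am_t\preceq\Bm_t$, and \eqref{eq:deg} is equivalent to
\begin{equation}\label{eq:chains}
\Am_1\preceq\dots\preceq\Am_T,\qquad \Bm_1\preceq\dots\preceq\Bm_T .
\end{equation}
For $k<t$, the matrices $\Bm_k$ and $\Am_t$ need not be comparable. In the notation of \cite{mkz}, where $Y=X+W_0$, $Y_t=X+W_t$ and $\Sig_{0t}$ is the cross-covariance of the noises,
\[
\Am_t^{-1}=\Sig_x+\Sig_0-(\Sig_x+\Sig_{0t})(\Sig_x+\Sig_t)^{-1}(\Sig_x+\Sig_{t0}),\qquad
\Bm_t^{-1}=\Sig_{0|t}=\Sig_0-\Sig_{0t}\Sig_t^{-1}\Sig_{t0}.
\]
For $\Cm\succ\zero$ and $\Lam\succeq\zero$, let
\[
g(\Cm,\Lam)=\log|\Cm+\Lam|-\log|\Cm| .
\]

\begin{theorem}\label{thm:gauss}
For the vector Gaussian model satisfying \eqref{eq:chains}, the relevance-complexity region is the set of nonnegative tuples such that, for some matrices $\zero=\Lam_0\preceq\Lam_1\preceq\dots\preceq\Lam_T$,
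\begin{subequations}\label{eq:gauss}
\begin{align}
\Delta_t&\le I(X_t;Y_t)+g(\Am_t,\Lam_t)-g(\Bm_t,\Lam_t),\label{eq:gauss-a}\\
\sum_{i=1}^q\Delta_{t_i}&\le\sum_{l=1}^{t_q}R_l+\sum_{i=1}^q\Big[I(X_{t_i};Y_{t_i})+g(\Am_{t_i},\Lam_{t_{i-1}})-g(\Bm_{t_i},\Lam_{t_i})\Big]\label{eq:gauss-b}
\end{align}
\end{subequations}
for all $t\in[T]$, all $q\ge1$ and all $0=t_0<t_1<\dots<t_q\le T$. In particular, this set is closed and convex.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach} for achievability and Appendices~\ref{app:red} and~\ref{app:gauss} for the converse.
\end{proof}

The inequalities \eqref{eq:gauss} are \eqref{eq:region} evaluated at
\begin{equation}\label{eq:test}
U_t=\big(U_{t-1},\ (\Lam_t-\Lam_{t-1})^{1/2}Y+N_t\big),
\end{equation}
with independent standard Gaussian noises $N_t$. Indeed, this choice gives $a_{k,t}=g(\Am_t,\Lam_k)$ and $b_t=g(\Bm_t,\Lam_t)$. For real Gaussian data, the same proof applies with $g/2$ in place of $g$.

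\begin{remark}
The two bounds in \cite[Theorem 1]{mkz} correspond to \eqref{eq:gauss-a} and to the case $q=1$ of \eqref{eq:gauss-b}, through $\boldsymbol\Omega_t=\Lam_t(\mathbf I+\Sig_{0|t}\Lam_t)^{-1}$. If $\Am_1=\dots=\Am_T$, then \eqref{eq:region-a} gives $a_{t_i,t_{i+1}}=a_{t_i,t_i}\ge\delta_{t_i}+b_{t_i}$, so the constraints with $q\ge2$ are redundant. This covers the single-stage problems of \cite{chechik,tc09} and the equal side information used in the numerical examples of \cite{mkz}.
\end{remark}

\subsection{Numerical Examples}\label{sec:ex}
Take $T=2$ in the scalar model of \cite{mkz}, with $\Sigma_x=3$, $\Sigma_0=1$, $\Sigma_1=6$, $\Sigma_2=3/2$ and $\Sigma_{01}=\Sigma_{02}=0$. Let $Y_1$ equal $Y_2$ plus independent noise.\footnote{The region depends only on the laws of the triples $(X,Y,Y_t)$. It is therefore unchanged if we take $\cov(W_1,W_2)=-3/4$, which makes $Y_1$ and $Y_2$ independent given $Y$, a condition also listed in \cite{mkz}.} Then $A_1^{-1}=3$, $A_2^{-1}=2$, $B_1=B_2=1$, $I(X;Y_1)=\log\frac32$ and $I(X;Y_2)=\log3$.

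\emph{The new constraints are necessary.} The tuple
\[
\Delta_1=\log3,\qquad \Delta_2=\log\tfrac{21}4,\qquad R_1=\log4,\qquad R_1+R_2=\log7
\]
meets all the bounds of \cite[Theorem 1]{mkz} with equality for $\Omega_1=1/2$ and $\Omega_2=3/4$. Here $\delta_1=\log2$ and $\delta_2=\log\frac74$, so \eqref{eq:gauss-a} forces $\Lambda_1\ge1$ and $\Lambda_2\ge3$. The constraint for the set $\{1\}$ forces $\Lambda_1\le1$. The constraint for $\{1,2\}$ then gives
\[
R_1+R_2\ge\log4+\log7-\log3=\log\tfrac{28}3 .
\]
Hence the tuple is not achievable, and $\log\frac{28}3$ is the true minimum sum complexity for these $\Delta_1,\Delta_2,R_1$. For general variances the same calculation gives the excess $g(A_1,\Lambda_1)-g(A_2,\Lambda_1)$. This is unbounded as $\Sigma_x,\Sigma_1\to\infty$ with $\Sigma_2$ and $\Lambda_1>0$ fixed and $\Lambda_2$ sufficiently large.

\emph{Successive decoding is not sufficient.} The choice $\Lambda_1=\Lambda_2=3$ shows that
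\[
\delta_1=\delta_2=\log\tfrac74,\qquad R_1=\log7,\qquad R_2=0
\]
lies in the region. The scheme of \cite{sm,td}, in which decoder $t$ recovers $U_t^n$, requires $I(X;U_t|Y_t)\ge\delta_t$ and
\[
R_1+R_2\ge I(Y;U_1|Y_1)+I(Y;U_2|U_1,Y_2)=I(Y;U_2|Y_2)+I(U_1;Y_2|Y_1).
\]
No auxiliary variables, Gaussian or not, satisfy these conditions at the above point. To see this, note that Appendix~\ref{app:ach} and Theorem~\ref{thm:gauss}, both with $T=1$, give $I(Y;U_2|Y_2)\ge\log7$. Hence $I(U_1;Y_2|Y_1)=0$. Since also $I(U_1;Y_1|Y_2)=0$ and $(Y_1,Y_2)$ has a positive density, $U_1$ is independent of $Y_2$. Gaussian convolution is injective on bounded functions, so $U_1$ is independent of $Y$. This contradicts $\delta_1>0$.

\appendices

\section{Proof of Achievability}\label{app:ach}
We show, for finite or Euclidean alphabets, that every tuple satisfying \eqref{eq:region} for admissible auxiliaries lies in the region. The encoder quantizes and hashes, and nobody is asked to recover the quantizer output. This idea is familiar from relaying \cite{kim,nnc}.

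\emph{Rate allocation.} Let $\rho_0=0$. Let $\rho_t$ be the maximum of $0$ and of all left sides of \eqref{eq:region-b} with $t_q\le t$. Then $\rho_{t-1}\le\rho_t\le\bar R_t$, and
\begin{equation}\label{eq:rho}
\delta_t+b_t\le a_{k,t}+\rho_t-\rho_k,\qquad 0\le k\le t .
\end{equation}
For $k=t$ this is \eqref{eq:region-a}. For $k<t$, take a possibly empty sequence attaining $\rho_k$, with last index $k'\le k$ ($k'=0$ if it is empty). Append $t$ to it and use $a_{k',t}\le a_{k,t}$.

\emph{Quantization.} We use the conditional strong functional representation lemma \cite[Theorem 1 and (2)]{leg}. It states that, for Polish-valued $(F,U,U')$ with $\iota=I(F;U|U')<\infty$, there is a variable $\zeta$ independent of $(F,U')$ such that $U$ is a function of $(F,U',\zeta)$ and $H(U|U',\zeta)\le\iota+\log_2(\iota+1)+4$, all in bits.

Apply it successively to $(Y^n,U_t^n,U_{t-1}^n)$, and let $\zeta$ collect the $T$ resulting variables. Then $\zeta$ is independent of the data, $U_k^n$ is a function of $(Y^n,\zeta)$, and $H(U_k^n|\zeta)\le nI(Y;U_k)+o(n)$. Consequently,
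\begin{align}
H(U_k^n|Y_t^n,\zeta)&=I(Y^n;U_k^n,\zeta|Y_t^n)\ge na_{k,t},\label{eq:q1}\\
H(U_t^n|V_t^n,\zeta)&=H(U_t^n|\zeta)-I(V_t^n;U_t^n,\zeta)\le nb_t+o(n).\label{eq:q2}
\end{align}

\emph{Hashing.} Fix $n$ and repeat this construction independently on $N$ blocks. Let $J_k$ collect the $N$ copies of $U_k^n$, and let $O_t=(Y_t^{Nn},\zeta^N)$. Given $\zeta^N$, each $J_k$ takes countably many values, which we label by integers. Let $\chi_k$ assign to each label an independent uniform binary string of length $\lceil Nn(\rho_k-\rho_{k-1})/\log2\rceil$. The maps $\chi=(\chi_1,\dots,\chi_T)$ are independent of one another and of everything else. Put $K_k=\chi_k(J_k)$.

Consider two values of $(J_0,\dots,J_t)$ that agree up to index $k$ and no further. They differ at every later index, because $J_{l}$ determines $J_{l-1}$. They therefore produce the same $K^t$ with probability at most $e^{-Nn(\rho_t-\rho_k)}$. Thus, for each fixed value of $(J_t,O_t)$,
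\[
\EE_\chi\,P(K^t|O_t,\chi)\le\sum_{k=0}^tP(J_k|O_t)\,e^{-Nn(\rho_t-\rho_k)} .
\]
Jensen's inequality gives
\[
H(K^t|O_t,\chi)\ge\EE\min_{0\le k\le t}\big\{-\log P(J_k|O_t)+Nn(\rho_t-\rho_k)\big\}-\log(t+1).
\]
By the law of large numbers, $-\frac1N\log P(J_k|O_t)\to H(U_k^n|Y_t^n,\zeta)$ in $L^1$. By \eqref{eq:q1} and \eqref{eq:rho}, the right side is therefore at least $Nn(\delta_t+b_t)-o(N)$. On the other hand, $H(K^t|X_t^{Nn},O_t,\chi)\le NH(U_t^n|V_t^n,\zeta)$. With \eqref{eq:q2}, we obtain
\[
\liminf_{n\to\infty}\,\liminf_{N\to\infty}\,\frac1{Nn}I(X_t^{Nn};K^t,Y_t^{Nn}\,|\,\zeta^N,\chi)\ge I(X_t;Y_t)+\delta_t=\Delta_t,\qquad t\in[T].
\]

Concatenate $K_1,\dots,K_T$, pad with zeros, and cut the string into messages of $\lceil NnR_t/\log2\rceil+1$ bits. Since $\rho_t\le\bar R_t$, the messages $M^t$ determine $K^t$. Every value of $(\zeta^N,\chi)$ defines a deterministic code with these lengths. The region is closed, and it is convex because codes can be concatenated. It therefore contains the average of the tuples achieved by these codes. Letting $N\to\infty$ and then $n\to\infty$ completes the proof. For Theorem~\ref{thm:gauss}, use the auxiliaries \eqref{eq:test}.

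\section{Reduction of the Converses to a Weighted Inequality}\label{app:red}
For admissible auxiliaries and $k<k'$,
\[
I(Y;U_{k'}|Y_t)-I(Y;U_k|Y_t)=I(Y;U_{k'}|U_k)-I(Y_t;U_{k'}|U_k).
\]
By \eqref{eq:deg}, this is nonincreasing in $t$. Hence, for $k<k'$ and $t\le t'$,
\begin{equation}\label{eq:monge}
I(Y;U_k|Y_t)+I(Y;U_{k'}|Y_{t'})\le I(Y;U_k|Y_{t'})+I(Y;U_{k'}|Y_t).
\end{equation}

We regard $a_{k,t}$ and $b_t$ as smooth functions of a parameter $\xi$ in a closed convex set $\Xi$. In the Gaussian case, $\Xi$ is the cone of chains $\zero\preceq\Lam_1\preceq\dots\preceq\Lam_T$.

In the discrete case, $\Xi$ is the set of all vectors \eqref{eq:ab} arising from finite admissible auxiliaries, and $a_{k,t},b_t$ are its coordinates. It is convex, since a time-sharing variable can be included in every $U_t$, $t\ge1$. For $t=1,\dots,T$ in turn, and for each value of $U_{t-1}$, apply Carath\'eodory's theorem to the conditional law of $U_t$. We preserve the conditional law of $Y$ and the at most $T(T+3)/2$ entropies $H(Y|U_k,Y_l)$ and $H(Y|U_k,V_k)$ with $t\le k\le l$. This proves the cardinality bound of Theorem~\ref{thm:dm} and shows that $\Xi$ is compact.

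In both cases $b_t\ge0$, and the sublevel sets of $b_T$ in $\Xi$ are compact. Since \eqref{eq:region-b} includes $b_T\le\bar R_T-\delta_T$, the sets described in the two theorems are closed. It therefore suffices to treat a tuple achieved by a single code, which we now fix.

On the convex set $\mathcal F=\{(\xi,\rho):\xi\in\Xi,\ \rho_0=0,\ \rho_t\le\bar R_t\text{ for }t\in[T]\}$, define
\[
s_{k,t}=\rho_t-\rho_k+a_{k,t}-b_t-\delta_t,\qquad t\in[T],\ 0\le k\le t .
\]
Because $s_{0,t}=\rho_t-b_t-\delta_t$, the function $\min_{k,t}s_{k,t}$ has compact superlevel sets. Let its maximum $s^*$ be attained at $x^*=(\xi^*,\rho^*)$. It is enough to prove $s^*\ge0$. Indeed, $s_{t,t}\ge0$ is \eqref{eq:region-a}, and the sum of the inequalities $s_{t_{i-1},t_i}\ge0$ gives \eqref{eq:region-b}.

Call $(k,t)$ \emph{active} if $s_{k,t}(x^*)=s^*$. The next lemma adapts the uncrossing argument for Monge arrays \cite{hoffman}.

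\begin{lemma}\label{lem:w}
There is a probability vector $(w_{k,t})$, supported on active pairs, such that
\begin{equation}\label{eq:stat}
\sum_{k,t}w_{k,t}\,\langle\nabla s_{k,t}(x^*),x-x^*\rangle\le0\qquad\text{for all }x\in\mathcal F,
\end{equation}
and whose support is totally ordered in the coordinatewise order.
\end{lemma}
\begin{proof}
The vectors $(\langle\nabla s_{k,t}(x^*),x-x^*\rangle)_{(k,t)\text{ active}}$, $x\in\mathcal F$, form a convex set. By optimality of $x^*$, this set misses the open positive orthant. A separating hyperplane gives a probability vector on the active pairs satisfying \eqref{eq:stat}. The set of such vectors is compact. Choose one that maximizes $\sum kt\,w_{k,t}$.

Suppose its support contains $(k,t')$ and $(k',t)$ with $k<k'$ and $t<t'$. Then $k<k'\le t<t'$, so
\[
d=s_{k,t'}+s_{k',t}-s_{k,t}-s_{k',t'}
\]
is defined, and $d\ge0$ on $\mathcal F$ by \eqref{eq:monge}. At $x^*$ the first two terms equal the minimum $s^*$. Hence $d(x^*)=0$, and $(k,t)$ and $(k',t')$ are active. Since $x^*$ minimizes $d$, we have $\langle\nabla d(x^*),x-x^*\rangle\ge0$ on $\mathcal F$. Moving a small mass $\epsilon$ from each of $(k,t'),(k',t)$ to each of $(k,t),(k',t')$ therefore preserves \eqref{eq:stat}. It increases $\sum kt\,w_{k,t}$ by $\epsilon(k'-k)(t'-t)$, a contradiction.
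\end{proof}

For $k\in[T]$, let $\alpha_k=\sum_tw_{k,t}$ and $\beta_k=\sum_jw_{j,k}$. The coefficient of $\rho_k$ in $\sum w_{j,t}s_{j,t}$ is $\beta_k-\alpha_k$. Varying $\rho_k$ alone in \eqref{eq:stat} gives
\begin{equation}\label{eq:mu}
\alpha_k\le\beta_k,\qquad(\beta_k-\alpha_k)(\bar R_k-\rho_k^*)=0 .
\end{equation}
For the fixed code, put
\[
\hat\rho_k=\tfrac1nH(M^k),\qquad\hat a_{k,t}=\tfrac1nH(M^k|Y_t^n),\qquad\hat b_k=\tfrac1nH(M^k|V_k^n).
\]
Definition~\ref{def:ach} gives $\hat\rho_k\le\bar R_k$ and $\delta_t\le\hat a_{t,t}-\hat b_t$. Also $\hat a_{t,t}\le\hat a_{k,t}+\hat\rho_t-\hat\rho_k$ for $k\le t$. Thus
\[
\hat s_{k,t}:=\hat\rho_t-\hat\rho_k+\hat a_{k,t}-\hat b_t-\delta_t\ge0 .
\]
In the next two appendices we prove
\begin{equation}\label{eq:key}
\sum_{k=1}^T\Big[\sum_tw_{k,t}\hat a_{k,t}-\beta_k\hat b_k\Big]\le\sum_{k=1}^T\Big[\sum_tw_{k,t}a_{k,t}(\xi^*)-\beta_kb_k(\xi^*)\Big].
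\end{equation}
Together with \eqref{eq:mu}, this yields $0\le\sum w_{k,t}\hat s_{k,t}\le\sum w_{k,t}s_{k,t}(x^*)=s^*$, as required.

Both proofs of \eqref{eq:key} use the following list. Write the pairs in the support of $w$ with $k\ge1$ in increasing order, and give $(k,t)$ the weight $w_{k,t}/\alpha_k$. For each $k\in[T]$ with $\alpha_k=0$, insert at its place one pair with first coordinate $k$ and weight $1$. Its second coordinate is that of the preceding pair, or $1$ if there is none. We obtain pairs $(k_\ell,t_\ell)$ with weights $p_\ell$, $\ell\in[L]$, and both coordinates are nondecreasing in $\ell$. On each block $\mathcal L_k=\{\ell:k_\ell=k\}$ the weights sum to $1$. The left side of \eqref{eq:key} equals
\begin{equation}\label{eq:list}
\sum_{\ell=1}^Lp_\ell\big[\alpha_{k_\ell}\hat a_{k_\ell,t_\ell}-\beta_{k_\ell}\hat b_{k_\ell}\big].
\end{equation}

\section{Proof of the Converse of Theorem \ref{thm:dm}}\label{app:dm}
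We apply the telescoping identity from the two-channel entropy characterization problem \cite[Ch.~15]{ck} to each term of \eqref{eq:list}. The ordering of the list makes the resulting auxiliaries nested.

All quantities in \eqref{eq:key} depend on $Y_t$ and $V_t$ only through the channels $P_{Y_t|Y}$ and $P_{V_t|Y}$. By \eqref{eq:deg}, we can realize each of these two families as a cascade, and append to each output all outputs downstream of it. This gives variables $Z_t$ and $Z_t'$ that can replace $Y_t$ and $V_t$, with $Z_t$ a function of $Z_{t+1}$ and $Z'_t$ a function of $Z'_{t+1}$.

Let $Q$ be uniform on $[n]$ and independent of the rest. For $(k,t)=(k_\ell,t_\ell)$, set
\[
\tilde U_{\ell,i}=\big(M^k,\ Z_{t,1},\dots,Z_{t,i-1},\ Z'_{k,i+1},\dots,Z'_{k,n}\big),\qquad\tilde U_\ell=(Q,\tilde U_{\ell,Q}).
\]
With the $Q$-th sample as the data, $(\tilde U_1,\dots,\tilde U_L)$ is admissible. Telescoping the entropies $H(Z_{t,1},\dots,Z_{t,i},Z'_{k,i+1},\dots,Z'_{k,n}|M^k)$ over $i$ gives
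\[
H(Z_t^n|M^k)-H(Z_k'^{\,n}|M^k)=\sum_{i=1}^n\big[H(Z_{t,i}|\tilde U_{\ell,i})-H(Z'_{k,i}|\tilde U_{\ell,i})\big].
\]
Therefore
\begin{equation}\label{eq:dm1}
\hat a_{k,t}-\hat b_k=I(\tilde U_\ell;Z'_k)-I(\tilde U_\ell;Z_t)=I(Y;\tilde U_\ell|Z_t)-I(Y;\tilde U_\ell|Z'_k).
\end{equation}
Next, expand $n\hat b_k=I(Y^n,Z_t^n;M^k|Z_k'^{\,n})$ by the chain rule. Since the samples are independent, this gives
\begin{equation}\label{eq:dm2}
\hat b_k\ge I(Y;\tilde U_\ell|Z'_k).
\end{equation}

Let $c(\ell,j)=I(Y;\tilde U_\ell|Z_{t_j})$. By \eqref{eq:monge}, $c(\ell,\ell)+c(j,j)\le c(\ell,j)+c(j,\ell)$. Averaging over $\ell,j\in\mathcal L_k$ with weights $p_\ell p_j$ gives $\sum_\ell p_\ell c(\ell,\ell)\le\sum_{\ell,j}p_\ell p_jc(\ell,j)$. By this, \eqref{eq:dm1}, \eqref{eq:dm2} and $\alpha_k\le\beta_k$, the contribution of $\mathcal L_k$ to \eqref{eq:list} is at most
\[
\sum_{\ell\in\mathcal L_k}p_\ell\Big[\sum_tw_{k,t}I(Y;\tilde U_\ell|Z_t)-\beta_kI(Y;\tilde U_\ell|Z'_k)\Big].
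\]
Let $U_k=\tilde U_\ell$ for an $\ell\in\mathcal L_k$ that maximizes the bracket. These auxiliaries define a point $\xi\in\Xi$, and \eqref{eq:key} holds with $\xi$ in place of $\xi^*$. The right side of \eqref{eq:key} is linear on $\Xi$, so by \eqref{eq:stat} it is largest at $\xi^*$. This proves \eqref{eq:key} and Theorem~\ref{thm:dm}.

\section{Proof of the Converse of Theorem \ref{thm:gauss}}\label{app:gauss}
Let $D$ be a finite-valued function of $Y^n$, and let $\Cm\succeq\Am_0$. Let $S$ be jointly Gaussian with $Y$, with $\cov(Y|S)=\Cm^{-1}$. Writing $Y(i)$ for the $i$-th sample and $\mmse$ for the error covariance matrix of the conditional mean, define
\[
F_D(\Cm)=\frac1nH(D|S^n),\qquad
\Em_D(\Cm)=\frac1n\sum_{i=1}^n\mmse\big(Y(i)\,|\,D,S^n\big),\qquad
\Thm_D(\Cm)=\Em_D(\Cm)^{-1}-\Cm .
\]
These depend on $S$ only through $\Cm$, because $\EE[Y|S]$ is a sufficient statistic whose joint law with $Y$ is determined by $\Cm$. In particular, we may take $S=\Hm Y+N$, with $N$ standard Gaussian and $\Hm^\He\Hm=\Cm-\Am_0$. The matrix $\Em_D(\Cm)$ is invertible because $Y^n$ has a conditional density given $(D,S^n)$.

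We need two known properties of these functions.

\begin{lemma}[{\cite[Theorem 1]{pv}}]\label{lem:immse}
Let $W$ be a complex random vector with finite second moments, and let $N$ be an independent standard complex Gaussian vector. Then $I(W;\Hm W+N)$ is differentiable in $\Hm$, with differential $\tr[\mmse(W|\Hm W+N)\,d(\Hm^\He\Hm)]$.
\end{lemma}

We have $nF_D(\Cm)=H(D)-n\log(|\Cm|/|\Am_0|)+I(Y^n;S^n|D)$. Apply Lemma~\ref{lem:immse} to $Y^n$ given each value of $D$. It follows that $F_D(\Am_0+\Hm^\He\Hm)$ is continuous in $\Hm$, and that along any smooth path of matrices $\Hm$,
\begin{equation}\label{eq:diff}
d\big[F_D(\Cm)-g(\Cm,\Lam)\big]=\tr\big[\big(\Em_D(\Cm)-(\Cm+\Lam)^{-1}\big)\,d\Cm\big]
\end{equation}
for fixed $\Lam$.

The second property is a form of the single-crossing property of the MMSE; see \cite{bustin,rpd}. We include its short proof.

\begin{lemma}\label{lem:mono}
If $\Am_0\preceq\Cm\preceq\Cm'$ and $D$ is a function of $D'$, then $\zero\preceq\Thm_D(\Cm)\preceq\Thm_{D'}(\Cm')$.
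\end{lemma}
\begin{proof}
Write $\Em=\Em_D(\Cm)$. Conditioning reduces the MMSE matrix, so $\Em\preceq\Cm^{-1}$, which is the first inequality. Let $\Gam=\Cm'-\Cm$, and realize $\Cm'$ by appending to $S$ the observation $\Gam^{1/2}Y+N'$ with fresh noise. Let $e_i=Y(i)-\EE[Y(i)|D,S^n]$. The enlarged observer knows $\Gam^{1/2}e_i+N'(i)$ for each $i$. Estimate every $e_i$ from this vector with the same linear filter, namely the one that is optimal for input covariance $\Em$. The covariances of the $e_i$ average to $\Em$, so the error covariances average to $(\Em^{-1}+\Gam)^{-1}$. Thus $\Em_{D'}(\Cm')\preceq\Em_D(\Cm')\preceq(\Em^{-1}+\Gam)^{-1}$. Inverting gives the second inequality.
\end{proof}

The main step is the following extremal inequality. Deriving such inequalities from the first-order conditions of a Gaussian program is the approach of \cite{wss,lv,xu}. The inequality in \cite{xu} involves a single degraded family of channels, and its proof deforms the source distribution. Here there are two families. We keep the code fixed and deform one family into the other through matrix harmonic means, which preserve the ordering.

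\begin{lemma}\label{lem:ext}
Let $D_1,\dots,D_L$ be finite-valued functions of $Y^n$, each a function of the next. Let $0\le u_\ell\le v_\ell$, and let
\[
\Am_0\preceq\Am'_1\preceq\dots\preceq\Am'_L,\qquad
\Am_0\preceq\Bm'_1\preceq\dots\preceq\Bm'_L,\qquad
\zero=\Lam_0\preceq\Lam_1\preceq\dots\preceq\Lam_L .
\]
Suppose that the matrices
\[
\Psim_\ell=\sum_{j=\ell}^L\big[v_j(\Bm'_j+\Lam_j)^{-1}-u_j(\Am'_j+\Lam_j)^{-1}\big]
\]
satisfy $\Psim_\ell\succeq\zero$ and $(\Lam_\ell-\Lam_{\ell-1})\Psim_\ell=\zero$ for all $\ell\in[L]$. Then
\[
\sum_{\ell=1}^L\big[u_\ell F_{D_\ell}(\Am'_\ell)-v_\ell F_{D_\ell}(\Bm'_\ell)\big]\le\sum_{\ell=1}^L\big[u_\ell\,g(\Am'_\ell,\Lam_\ell)-v_\ell\,g(\Bm'_\ell,\Lam_\ell)\big].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two paths.} For $\theta\in[0,1)$ and $\bar\theta=1-\theta$, define
\begin{align*}
\Pm_\ell^{-1}&=\bar\theta(\Bm'_\ell+\Lam_\ell)^{-1}+\theta(\Am'_\ell+\Lam_\ell)^{-1},&\Cm_\ell&=\Pm_\ell-\Lam_\ell,\\
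\tilde\Pm_\ell^{-1}&=\bar\theta(\Bm'_\ell+\Lam_\ell)^{-1},&\tilde\Cm_\ell&=\tilde\Pm_\ell-\Lam_\ell .
\end{align*}
Both paths start at $\Bm'_\ell$, and $\Cm_\ell\preceq\tilde\Cm_\ell$. As $\theta\to1$, we have $\Cm_\ell\to\Am'_\ell$ and $\tilde\Cm_\ell^{-1}\to\zero$.

For $0<\theta<1$, the value $z^\He\Pm_\ell z$ is the minimum of $\bar\theta x^\He(\Bm'_\ell+\Lam_\ell)x+\theta y^\He(\Am'_\ell+\Lam_\ell)y$ subject to $\bar\theta x+\theta y=z$. The minimizers are $x=(\Bm'_\ell+\Lam_\ell)^{-1}\Pm_\ell z$ and $y=(\Am'_\ell+\Lam_\ell)^{-1}\Pm_\ell z$. Subtracting $z^\He(\Am_0+\Lam_\ell)z$ gives
\begin{equation}\label{eq:harm}
z^\He(\Cm_\ell-\Am_0)z=\min_{\bar\theta x+\theta y=z}\Big\{\bar\theta x^\He(\Bm'_\ell-\Am_0)x+\theta y^\He(\Am'_\ell-\Am_0)y+\theta\bar\theta(x-y)^\He(\Am_0+\Lam_\ell)(x-y)\Big\}.
\end{equation}
Each of the three terms is nonnegative and nondecreasing in $\ell$. Hence
\begin{equation}\label{eq:Cchain}
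\Am_0\preceq\Cm_1\preceq\dots\preceq\Cm_L .
\end{equation}

Insert the minimizers in \eqref{eq:harm} and stack the square-root factors of the three terms. This gives $\Cm_\ell-\Am_0=\Hm^\He\Hm$, with $\Hm$ smooth on $(0,1)$ and continuous on $[0,1]$. The matrix $\tilde\Cm_\ell-\Am_0$ is positive definite for $\theta>0$, so its square root is smooth on $(0,1)$ and continuous at $0$. Thus \eqref{eq:diff} applies along both paths.

\emph{Step 2: the derivative.} Let $f_\ell(\Cm)=F_{D_\ell}(\Cm)-g(\Cm,\Lam_\ell)$ and
\[
\Phi(\theta)=\sum_{\ell=1}^L\big[u_\ell f_\ell(\Cm_\ell)+(v_\ell-u_\ell)f_\ell(\tilde\Cm_\ell)\big].
\]
Then $\Phi(0)=\sum v_\ell f_\ell(\Bm'_\ell)$. Since $F_{D_\ell}\ge0$ and $g(\tilde\Cm_\ell,\Lam_\ell)\to0$, we also have $\liminf_{\theta\to1}\Phi(\theta)\ge\sum u_\ell f_\ell(\Am'_\ell)$. It therefore suffices to show $\Phi'\le0$ on $(0,1)$.

Put
\[
\Gm_\ell=\Pm_\ell\Em_{D_\ell}(\Cm_\ell)\Pm_\ell-\Pm_\ell,\qquad
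\tilde\Gm_\ell=\tilde\Pm_\ell\Em_{D_\ell}(\tilde\Cm_\ell)\tilde\Pm_\ell-\tilde\Pm_\ell .
\]
Using \eqref{eq:diff} with $d\Cm_\ell=-\Pm_\ell\,d(\Pm_\ell^{-1})\,\Pm_\ell$, and likewise for the second path, we get
\begin{equation}\label{eq:Phi}
\Phi'=\sum_{\ell=1}^L\Big\{u_\ell\tr\Big[\Gm_\ell\big((\Bm'_\ell+\Lam_\ell)^{-1}-(\Am'_\ell+\Lam_\ell)^{-1}\big)\Big]+(v_\ell-u_\ell)\tr\Big[\tilde\Gm_\ell(\Bm'_\ell+\Lam_\ell)^{-1}\Big]\Big\}.
\end{equation}

\emph{Step 3: its sign.} Let $\Thm_\ell=\Thm_{D_\ell}(\Cm_\ell)$. By Lemma~\ref{lem:mono} and \eqref{eq:Cchain}, $\zero\preceq\Thm_1\preceq\dots\preceq\Thm_L$. Apply the identity $y^\He\Em y=\max_x\{2\operatorname{Re}x^\He y-x^\He\Em^{-1}x\}$ with $y=(\Cm_\ell+\Lam_\ell)z$ and $\Em^{-1}=\Cm_\ell+\Thm_\ell$. This gives
\begin{equation}\label{eq:var}
z^\He\Gm_\ell z=\max_x\Big\{2\operatorname{Re}x^\He\Lam_\ell z-z^\He\Lam_\ell z-(x-z)^\He\Cm_\ell(x-z)-x^\He\Thm_\ell x\Big\}.
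\end{equation}
The right side is nonincreasing in $\Cm_\ell$ and in $\Thm_\ell$, and it depends on $\Lam_\ell$ only through the vector $\Lam_\ell z$. We draw two conclusions.

First, the same formula holds for $\tilde\Gm_\ell$, with the larger matrices $\tilde\Cm_\ell$ and $\Thm_{D_\ell}(\tilde\Cm_\ell)$. Hence $\tilde\Gm_\ell\preceq\Gm_\ell$. With $\Gm_0=\Psim_{L+1}=\zero$, \eqref{eq:Phi} now gives
\[
\Phi'\le\sum_{\ell=1}^L\tr\big[\Gm_\ell(\Psim_\ell-\Psim_{\ell+1})\big]=\sum_{\ell=1}^L\tr\big[\Psim_\ell(\Gm_\ell-\Gm_{\ell-1})\big].
\]

Second, let $z$ be in the range of $\Psim_\ell$, so that $\Lam_\ell z=\Lam_{\ell-1}z$. For $\ell\ge2$, \eqref{eq:var} gives $z^\He\Gm_\ell z\le z^\He\Gm_{\ell-1}z$. For $\ell=1$ we have $\Lam_1z=0$, and \eqref{eq:var} gives $z^\He\Gm_1z\le0$. Since $\Psim_\ell\succeq\zero$ is a sum of matrices $zz^\He$ with $z$ in its range, every term of the last sum is nonpositive. Thus $\Phi'\le0$.
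\end{proof}

We can now prove \eqref{eq:key}. Write $\xi^*=(\Lam_1^*,\dots,\Lam_T^*)$ and $\Lam_0^*=\zero$. For the list of Appendix~\ref{app:red}, set
\[
D_\ell=M^{k_\ell},\quad\Am'_\ell=\Am_{t_\ell},\quad\Bm'_\ell=\Bm_{k_\ell},\quad\Lam_\ell=\Lam^*_{k_\ell},\quad u_\ell=p_\ell\alpha_{k_\ell},\quad v_\ell=p_\ell\beta_{k_\ell}.
\]
The orderings required by Lemma~\ref{lem:ext} follow from \eqref{eq:chains}, and $u_\ell\le v_\ell$ follows from \eqref{eq:mu}. By \eqref{eq:list}, the conclusion of the lemma is exactly \eqref{eq:key}. It remains to check the conditions on $\Psim_\ell$.

Parametrize $\Xi$ by the $T$ increments of the chain, which range freely over the positive semidefinite cone. At $x^*$, the gradient of $\sum w_{j,t}s_{j,t}$ with respect to the $k$-th increment is $-\Psim_k^\circ$, where
\[
\Psim_k^\circ=\sum_{j=k}^T\Big[\beta_j(\Bm_j+\Lam_j^*)^{-1}-\sum_tw_{j,t}(\Am_t+\Lam_j^*)^{-1}\Big],\qquad\Psim^\circ_{T+1}=\zero .
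\]
Thus \eqref{eq:stat} gives $\Psim_k^\circ\succeq\zero$ and $(\Lam_k^*-\Lam_{k-1}^*)\Psim_k^\circ=\zero$. If $\ell$ is the first index of $\mathcal L_k$, then $\Psim_\ell=\Psim_k^\circ$, and both conditions hold.

For any other $\ell\in\mathcal L_k$ we have $\Lam_\ell=\Lam_{\ell-1}$, so only $\Psim_\ell\succeq\zero$ is in question. The matrices
\[
\beta_k(\Bm_k+\Lam_k^*)^{-1}-\alpha_k(\Am_{t_j}+\Lam_k^*)^{-1},\qquad j\in\mathcal L_k,
\]
are nondecreasing in $j$. Their $p_j$-weighted average over $j\ge\ell$ therefore dominates their average over the whole block, which is $\Psim_k^\circ-\Psim_{k+1}^\circ$. With $\tau=\sum_{j\in\mathcal L_k,\,j\ge\ell}p_j\in(0,1]$, this says
\[
\Psim_\ell\succeq\tau\Psim_k^\circ+(1-\tau)\Psim_{k+1}^\circ\succeq\zero .
\]
Lemma~\ref{lem:ext} applies and gives \eqref{eq:key}. By Appendix~\ref{app:red}, the single chain $(\Lam_1^*,\dots,\Lam_T^*)$ satisfies all of \eqref{eq:gauss}. This completes the proof of Theorem~\ref{thm:gauss}.

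\end{document}
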